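\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vv}{\mathcal{V}}
\newcommand{\Gg}{\mathcal{G}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\inv}{inv}

\title[The Sharp Representer Theorem on the Torus]{The Sharp Representer Theorem for Low-Pass Basis Pursuit in Dimension Six and in Large Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

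\begin{document}

\begin{abstract}
Total variation minimization over real measures, under $m$ linear constraints, has a solution with at most $m$ Dirac masses. For Fourier measurements on the $d$-torus whose frequencies span $\RR^d$, we lower that number to $m-d$. We prove that nothing more can be gained for the ideal low-pass filter with frequencies in a cube, provided $d=6$ or $d$ exceeds an absolute constant (which we do not compute). For every cutoff $f_c$, there is then a nonempty open set of data for which all solutions have at least $(2f_c+1)^d-d$ Dirac masses. The dual certificates are built from the hexacode. In the same dimensions, the largest nuclear rank of a real $2\times\dots\times2$ tensor of order $d$ is $2^d-d$.
\end{abstract}

\maketitle

A standard way to reconstruct point sources from a few Fourier coefficients is to solve the \emph{Basis Pursuit for measures},
\begin{equation}\label{eq:bp}
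  \min_{\mu\in\mathcal M(\TT^d)} |\mu|(\TT^d)\quad\mbox{s.t.}\quad \int_{\TT^d}\varphi\,\mathrm d\mu=y. \tag{$\mathcal P$}
\end{equation}
Here $\TT=\RR/2\pi\ZZ$, and $\mathcal M(\TT^d)$ is the space of real Radon measures. The measured frequencies form a finite set $\Lambda=-\Lambda\subseteq\ZZ^d$ of cardinality $m$, and $\varphi=(\varphi_1,\dots,\varphi_m)$ is a basis of the space $\Vv_\Lambda$ of real trigonometric polynomials with spectrum in $\Lambda$. The main example is the ideal low-pass filter, $\Lambda=\{-f_c,\dots,f_c\}^d$.

Let $N(y)$ be the least number of Dirac masses in a solution to~\eqref{eq:bp}. The representer theorem gives $N(y)\le m$, and Duval~\cite[Sec.~4]{duval} examines whether this is optimal. Since each mass carries $d+1$ parameters, one might hope for about $m/(d+1)$ masses. Yet, for $d=1$, he proves that some data require $m-1$ of them. The solution is then a Dirac comb, described by $m-1$ amplitudes and one global shift.

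In dimension $d$, the analogous object would be a rigid configuration with $m-d$ amplitudes and $d$ shifts. Products of combs are too small for that, as they have $(2f_c)^d$ points. This note constructs such configurations for $d=6$ and for all large $d$, and shows that they are the worst case.

\section{Related works and main theorem}

\subsection{Counting the atoms.}
The bound $N(y)\le m$ is classical~\cite{fj}, and it is an instance of the general principles in~\cite{boyer,bc,duval}. For the low-pass filter on the circle, the exact worst case is $2f_c$. The upper bound and the example are due to Condat~\cite{condat}, the example is established by duality in~\cite{duval}, and the solution sets are classified in~\cite{ddf}. We are not aware of an exact value in the literature for $d\geq 3$.

In several variables, the closest results concern the number of atoms in truncated moment problems for nonnegative measures~\cite{dds,rs,ddk}. Their lower bounds come from a nonnegative polynomial with finitely many zeros, at which the point evaluations span a large space. The lower bound in this note rests on the same principle. Di Dio and Kummer~\cite{ddk} apply it to sums of squares. On a $d$-dimensional irreducible variety with Hilbert polynomial $H$, smooth in codimension one, they show that $H(2n)-dH(n)+\binom d2$ atoms may be needed to match the $H(2n)$ moments of degree at most $2n$, for large $n$. A loss which grows with the degree is inherent in that construction: all the products $p_1q$, where $q$ has degree at most $n$, vanish on the zeros of $\sum_ip_i^2$. To lose only $d$ dimensions, one needs polynomials of another kind.

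Geometrically, $\max_yN(y)$ counts the atoms needed on the boundary of the convex hull of the orbit $\pm\varphi(\TT^d)$. Bounds for the Carath\'eodory numbers of orbits are asked for in~\cite{sss,bk}.

\subsection{Main theorem.}

\begin{theorem}\label{thm:main}
Let $\Lambda=-\Lambda\subseteq\ZZ^d$ be a finite set which spans $\RR^d$, and let $m=|\Lambda|$.
\begin{enumerate}
\item[(i)] For every $y\in\RR^m$, we have $N(y)\le m-d$.
\item[(ii)] There is an absolute constant $d_0$ with the following property. Assume that $d=6$ or $d\ge d_0$, and that
\[
\{-f_c,f_c\}^d\subseteq\Lambda\subseteq\{-f_c,\dots,f_c\}^d
\]
for some integer $f_c\geq1$. Then $N(y)=m-d$ for all $y$ in a nonempty open subset of $\RR^m$.
\end{enumerate}
In particular, for the ideal low-pass filter with $d=6$ or $d\geq d_0$,
\[
\max_y N(y)=(2f_c+1)^d-d\qquad\mbox{for every $f_c\ge1$.}
\]
\end{theorem}

The \emph{nuclear rank} of a tensor is the least number of rank-one terms in a decomposition which attains its nuclear norm~\cite{fl}.

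\begin{corollary}\label{coro:nuclear}
If $d=6$ or $d\geq d_0$, the largest real nuclear rank in $(\RR^2)^{\otimes d}$ is $2^d-d$, and it is attained on a nonempty open set.
\end{corollary}

\begin{rem}
For $d=6$ and $f_c=1$, the low-pass filter has $729$ measurements. Counting parameters suggests $105$ masses and the product of combs has $64$, whereas the worst case is $723$. As for Corollary~\ref{coro:nuclear}, the usual rank of such tensors is at most $2^{d-2}+1$~\cite{ssm}.
\end{rem}

\begin{rem}
The case $d=6$ is explicit. The constant $d_0$ comes from a limit argument, and we have not computed it.
\end{rem}

\section{Proof of the main result}

\subsection{Reminder on dual certificates.}
The \emph{contact set} of a nonzero trigonometric polynomial $\eta$ is
$C(\eta)=\{x:|\eta(x)|=\|\eta\|_\infty\}$.
All the directional derivatives $\partial_u\eta$, $u\in\RR^d$, vanish on it.

We use the usual optimality conditions (see, e.g.,~\cite{dp}). Let $\eta\in\Vv_\Lambda$ with $\|\eta\|_\infty=1$, and suppose that $y$ is a nonnegative combination of the \emph{atoms} $\eta(x)\varphi(x)$, $x\in C(\eta)$. Then the solutions to~\eqref{eq:bp} are the admissible measures which are carried by $C(\eta)$ and have the sign of $\eta$. Every $y\neq0$ has such a \emph{certificate} $\eta$.

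\subsection{The upper bound.}
For a nonempty closed set $C\subseteq\TT^d$, let $\rk C$ be the dimension of the span of $\varphi(C)$. It is also the dimension of the space of restrictions to $C$ of the elements of $\Vv_\Lambda$. Let $\inv C$ be the vector space $\{u\in\RR^d: C+\RR u=C\}$.

The next proof uses the classical device of subtracting an atom until a boundary is reached (see, e.g.,~\cite{lss,dds}), while keeping track of the symmetries which are lost.

\begin{lemma}\label{lem:upper}
Let $\eta\in\Vv_\Lambda$ with $\|\eta\|_\infty=1$, let $C\subseteq C(\eta)$ be nonempty and closed, and let $K$ be the convex cone generated by the atoms $\eta(x)\varphi(x)$, $x\in C$. Every $y\in K$ is a nonnegative combination of at most $\rk C-\dim\inv C$ of those atoms.
\end{lemma}

\begin{proof}
Fix $x_0\in C$. The span of $\varphi(C)$ contains $c\varphi(x_0)+\partial_u\varphi(x_0)$ for all $c\in\RR$ and $u\in\inv C$. If that vector is zero, then $c+ik\cdot u=0$ for all $k\in\Lambda$, hence $(c,u)=0$. Therefore $\rk C-\dim\inv C\geq1$.

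We argue by induction on $\rk C$. The atoms form a compact subset of an affine hyperplane which avoids the origin, so $K$ is closed and contains no line. Let $t\geq0$ be maximal such that $y'=y-t\eta(x_0)\varphi(x_0)\in K$. If $y'=0$, we are done. Otherwise, $y'$ is a nonzero point of the relative boundary of $K$. A supporting hyperplane provides $g\in\Vv_\Lambda$ such that $\eta g\geq0$ on $C$, the set $C'=C\cap\{g=0\}$ is different from $C$, and $y'$ is generated by the atoms of $C'$.

Consider the linear map $(c,u)\mapsto(cg+\partial_ug)|_C$ on $\RR\times\inv C$. Its values vanish on $C'$, because $g$ has constant sign on each line $x+\RR u\subseteq C$. If $(c,u)$ is in its kernel, then $g(x+su)=e^{-cs}g(x)$ for all $x\in C$ and $s\in\RR$. Since $g$ is bounded and not identically zero on $C$, we get $c=0$, and then $u\in\inv C'$. As a result,
\[
\rk C-\rk C'\geq1+\dim\inv C-\dim\inv C'.
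\]
As $g$ vanishes on $C'$ but not on $C$, we also have $\rk C'<\rk C$, and the induction hypothesis applied to $y'$ concludes.
\end{proof}

Now let $\eta$ be a certificate for $y$ and $C=C(\eta)$. The derivatives $\partial_u\eta$ vanish on $C$, and $\partial_u\eta=0$ implies $u\in\inv C$. Hence $\rk C\le m-d+\dim\inv C$, and Lemma~\ref{lem:upper} yields Theorem~\ref{thm:main}(i).

\subsection{Rigid forms.}
Let $W_d=\Vv_{\{-1,1\}^d}$, with $W_0=\RR$, and let $W_d^\CC$ be its complexification. With
\[
v(t)=(\cos t,\sin t),\qquad v(x)=v(x_1)\otimes\dots\otimes v(x_d),
\]
the elements of $W_d$ are the functions $\langle\Psi,v(x)\rangle$, where $\Psi\in(\RR^2)^{\otimes d}$. We call them \emph{forms}. A subset of $\TT^d$ is a \emph{uniqueness set} if no nonzero form vanishes on it. Products of uniqueness sets are uniqueness sets, and so are small perturbations of finite uniqueness sets.

\begin{definition}
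A nonzero form $\eta\in W_d$ is \emph{rigid} if its Hessian is invertible at each point of $C(\eta)$, and if the only forms which vanish on $C(\eta)$ are the derivatives $\partial_u\eta$.
\end{definition}

\begin{lemma}\label{lem:proj}
If $\eta$ is rigid and $A\subsetneq\{1,\dots,d\}$, the projection of $C(\eta)$ onto the coordinates in $A$ is a uniqueness set.
\end{lemma}

\begin{proof}
Let $g$ be a form in those coordinates which vanishes on $C(\eta)$, and let $z\in C(\eta)$. The form $f=g\prod_{j\notin A}\sin(x_j-z_j)$ vanishes on $C(\eta)$, so $f=\partial_u\eta$ for some $u$. At least two of its factors vanish at $z$, hence $\nabla^2\eta(z)u=\nabla f(z)=0$. Thus $u=0$ and $g=0$.
\end{proof}

One rigid form takes care of all the cutoff frequencies.

\begin{proposition}\label{prop:reduction}
If $W_d$ contains a rigid form, the conclusion of Theorem~\ref{thm:main}(ii) holds in dimension $d$, for all $f_c$ and $\Lambda$ as in that statement.
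\end{proposition}

\begin{proof}
Let $\eta$ be rigid with $\|\eta\|_\infty=1$, and set $\tilde\eta(x)=\eta(f_cx)$. Then $\tilde\eta\in\Vv_\Lambda$, and $C=C(\tilde\eta)$ is finite and invariant under translation by $\frac{\pi}{f_c}\ZZ^d$.

Suppose that $f\in\Vv_\Lambda$ vanishes on $C$, and split $f$ according to the classes of its frequencies modulo $2f_c\ZZ^d$. By the invariance of $C$, each part vanishes on $C$. The only distinct congruent integers in $\{-f_c,\dots,f_c\}$ are $\pm f_c$. Each part therefore reads $e^{ik\cdot x}g(f_cx)$, where $g$ is a complex form in some set $A$ of coordinates and $k_j=0$ for $j\in A$. By Lemma~\ref{lem:proj}, $g=0$ unless $A=\{1,\dots,d\}$. By rigidity, $f=\partial_u\tilde\eta$ for some $u$. Hence $\rk C=m-d$.

Choose $z_1,\dots,z_{m-d}\in C$ with independent atoms, and define
\[
\Xi(a,t)=\sum_{l=1}^{m-d}a_l\,\tilde\eta(z_l)\,\varphi(z_l+t),\qquad a\in(0,+\infty)^{m-d},\ t\in\RR^d.
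\]
The solutions for $y=\Xi(a,0)$ are carried by $C$. If $a$ avoids a finite union of hyperplanes, $y$ is not in the span of fewer than $m-d$ atoms of $C$, so $N(y)=m-d$. Translating the measures, we get $N(\Xi(a,t))=m-d$ for such $a$ and all $t$.

It remains to see that the differential of $\Xi$ at $(a,0)$ is invertible. Let $(\dot a,u)$ be in its kernel. Testing against the polynomial $\partial_u\tilde\eta$ gives $\sum_la_l\tilde\eta(z_l)\partial_u^2\tilde\eta(z_l)=0$. Each term is negative if $u\neq0$. Hence $u=0$, and then $\dot a=0$.
\end{proof}

\subsection{The hexacode form.}\label{sec:hexa}
Let $X$ and $Z$ be the reflections of $\RR^2$ defined by
\[
Xv(t)=v(-\tfrac\pi4-t),\qquad Zv(t)=v(\tfrac\pi4-t).
\]
Then $J=ZX=-XZ$ is the rotation by $\pi/2$. We index six coordinates by $\{\infty\}\cup\ZZ/5\ZZ$. For each $j\in\ZZ/5\ZZ$, the pairs
\[
\alpha_j=\{\infty,j\},\qquad\beta_j=\{j-1,j+1\},\qquad\gamma_j=\{j-2,j+2\}
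\]
partition the indices, and each of the $15$ pairs of indices appears exactly once in this way. We write $X_A$ for the operator on $(\RR^2)^{\otimes6}$ which acts by $X$ on the factors in $A$ and trivially on the others, and similarly $Z_A$ and $J_A$.

The symmetric involutions
\[
R_j=X_{\beta_j}Z_{\gamma_j}\quad(j\in\ZZ/5\ZZ),\qquad -X^{\otimes6},\qquad-Z^{\otimes6}
\]
commute. They generate a group $\Gg$ of order $64$, whose fixed vectors form a line (see Appendix~\ref{sec:app}). Let $\Psi$ be on that line, with $|\Psi|^2=128$, and set
\[
P(x)=\langle\Psi,v(x)\rangle,
\]
the sign being chosen so that $P(0)\geq0$.

The tensor $\Psi$ is well known in quantum information. The $R_j$ are the stabilizers of the five-qubit code~\cite{bdsw,lmpz}, and $\Psi$ is a real form of the hexacode state~\cite{crss}. The action of that code on product states is studied in~\cite{bravyi}, and copies of the tensor are glued into networks in~\cite{pyhp}, for other purposes.

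We define $E\in W_5^\CC$, a function of $x=(x_0,\dots,x_4)$, by
\[
P(x_\infty,x)=3\Re\big(e^{-ix_\infty}E(x)\big).
\]
For $S\subseteq\ZZ/5\ZZ$, we write $E_S=(\prod_{j\in S}\partial_j)E$. We also set $\one=(1,\dots,1)$ and $(\sigma x)_j=x_{2j}$. The following result is proved in Appendix~\ref{sec:app}.

\begin{proposition}\label{prop:hexa}
The form $P$ is rigid, $\|P\|_\infty=3$ and $C(P)\subseteq\frac\pi4\ZZ^6$. Moreover:
\begin{enumerate}
\item[(a)] $E(0)=1$, $E_j(0)=-i/3$, and $E_{jk}(0)=(-1\pm2i)/3$ for $j\neq k$.
\item[(b)] $E(x+\frac\pi2\one)=iE(x)$, $E(\frac{5\pi}4\one-x)=e^{i\pi/4}\overline{E(x)}$ and $E(-\sigma x)=\overline{E(x)}$.
\item[(c)] If $|E(z)|=1$, there is a signed permutation matrix $Q$ such that $(Qh)_0=\pm h_0$ and $E(z+Qh)=E(z)E(h)$ for all $h$.
\item[(d)] Regard $R_j$ as the isometry of $\TT^5$ which reflects the four coordinates other than $x_j$. Then $E_S\circ R_j=(-1)^{|S\setminus\{j\}|}E_S$. The joint eigenspaces of the $R_j$ in $W_5$ are the $16$ planes $\{\Re(cE_S):c\in\CC\}$, $|S|\le2$.
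\end{enumerate}
\end{proposition}

In Section~\ref{sec:large}, we assemble copies of $E$ to reach the large dimensions.

\begin{proposition}\label{prop:large}
For all sufficiently large $d$, the space $W_d$ contains a rigid form.
\end{proposition}

\subsection{Conclusion of the proofs.}
Theorem~\ref{thm:main}(ii) follows from Propositions~\ref{prop:reduction}, \ref{prop:hexa} and~\ref{prop:large}. For Corollary~\ref{coro:nuclear}, take $\Lambda=\{-1,1\}^d$ and $\varphi=v$. The atoms are the rank-one tensors of unit norm, so $N(y)$ is the nuclear rank of $y$. \qed

\section{Rigid forms in large dimension}\label{sec:large}

The basic construction is $\Re\big(e^{-i\pi/8}E(x^1)\cdots E(x^n)\big)$. Where $|E|$ is maximal, $E$ is an eighth root of unity, so the factor $e^{-i\pi/8}$ forces the maximizers to move slightly. They can do so in two opposite ways, and very few forms vanish on both of the resulting sets. This handles the large multiples of five. The other residues require up to four additional factors.

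\subsection{Blocks and their peaks.}
\begin{definition}
Let $B\in W_k^\CC$, and call $Y_B=\{|B|=1\}$ its set of \emph{peaks}. We say that $B$ is a \emph{block} if:
\begin{enumerate}
\item[(B1)] $|B|\le1$, $B(0)=1$, $\nabla B(0)\neq0$, and the Hessian of $|B|$ at $0$ is negative definite.
\item[(B2)] For each peak $z$, we have $B(z)^8=1$, and there are signed permutation matrices $Q,Q'$ such that $B(z+Qh)=B(z)B(h)$ and $B(z+Q'h)=B(z)\overline{B(h)}$ for all $h$.
\end{enumerate}
\end{definition}

A block has finitely many peaks. Near each of them, write $\log B=r+i\theta$. By the implicit function theorem, for small $\tau$, the equation
\begin{equation}\label{eq:tilt}
\Re\big(e^{-i\tau}\nabla B/B\big)=0,\qquad\mbox{that is,}\qquad\nabla r+\tan(\tau)\nabla\theta=0,
\end{equation}
has a unique solution $z(\tau)$ in a fixed small neighborhood of each peak $z$, and $z(\tau)$ is smooth in $\tau$. We call it a \emph{tilted peak}. By (B2) and uniqueness,
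\[
B(z(\tau))=B(z)\exp\big(r_B(\tau)+i\theta_B(\tau)\big),
\]
where $r_B$ is even, $\theta_B$ is odd, both vanish at $0$, and neither depends on $z$. From~\eqref{eq:tilt},
\begin{equation}\label{eq:mono}
r_B'(\tau)=-\tan(\tau)\,\theta_B'(\tau),\qquad
\theta_B'(0)=\nabla\theta(0)\cdot\big(-\nabla^2r(0)\big)^{-1}\nabla\theta(0)>0.
\end{equation}

For $B=E$, we use Proposition~\ref{prop:hexa}(a) and $\partial_j^2E=-E$. With $\xi=\sum_jx_j$, we obtain
\begin{equation}\label{eq:taylor}
\begin{gathered}
r=-\tfrac13|x|^2-\tfrac19\xi^2+O(|x|^3),\qquad\theta=-\tfrac13\xi+O(|x|^2),\\
\arg(iE_j)=-2x_j-\xi+O(|x|^2).
\end{gathered}
\end{equation}
Together with the rest of Proposition~\ref{prop:hexa}, this shows that $E$ is a block. The origin tilts to $-\frac3{16}\tau\one+O(\tau^2)$, so that
\begin{equation}\label{eq:slope}
\theta_E'(0)=5/16.
\end{equation}

\subsection{Products of copies of $E$.}
A \emph{monomial} on $(\TT^5)^n$ is a function
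\[
M(x^1,\dots,x^n)=e_1(x^1)\cdots e_n(x^n),\qquad e_a\in\{E,iE_0,\dots,iE_4\}.
\]
Its \emph{order} $b$ is the number of factors other than $E$. The monomial of order zero is denoted by $M_0$. For $\omega^8=1$, let
\[
D_\omega(\tau)=\big\{(z^1(\tau),\dots,z^n(\tau)):z^a\in Y_E,\ E(z^1)\cdots E(z^n)=\omega\big\}.
\]
By Proposition~\ref{prop:hexa}(a,c), the $E_S$ with $|S|\le2$ do not vanish near the peaks. Hence~\eqref{eq:tilt} gives
\begin{equation}\label{eq:phase}
M/M_0\in e^{ib\tau}\,(\RR\setminus\{0\})\quad\mbox{on $D_\omega(\tau)$.}
\end{equation}

\begin{lemma}\label{lem:product}
There is $\tau_0>0$ such that the following holds for all $n\geq3$, $k\geq0$ and $|\tau|\le\tau_0$. Let $F$ be a set of pairs $(\omega,w)$, with $\omega^8=1$ and $w\in\TT^k$, whose second components form a uniqueness set. If $f\in W_{5n+k}$ vanishes on $D_\omega(\tau)\times\{w\}$ for all $(\omega,w)\in F$, then
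\[
f=\sum_M\Im(Mg_M),\qquad g_M\in W_k^\CC,
\]
where the sum is over the monomials, and each term vanishes on the same sets.
\end{lemma}

\begin{proof}
First, let $k=0$. The set $D_\omega(\tau)$ is invariant under the $R_j$ acting on any factor. It is also invariant under the translation of one factor by $\frac\pi2\one$ and of another by $-\frac\pi2\one$. By Proposition~\ref{prop:hexa}(b,d), the joint eigenspaces of those operations in $W_{5n}$ are the planes
\[
\Big\{\Im\Big(c\prod_{a=1}^nE_{S_a}^{\epsilon_a}(x^a)\Big):c\in\CC\Big\},\qquad|S_a|\le2,\quad\epsilon_a=\pm,\quad\epsilon_1=+,
\]
where $E_S^+=E_S$ and $E_S^-=\overline{E_S}$. Thus each component of $f$ vanishes on $D_\omega(\tau)$, and we may assume that $f$ is a nonzero element of one plane.

For $l\in\ZZ$, the point $z_l=\frac{5\pi l}4\one$ is a peak with $E(z_l)=e^{il\pi/4}$. Define
\[
\phi_a(l)=\epsilon_a\arg E_{S_a}(z_l(\tau))\in\RR/\pi\ZZ.
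\]
Since $f$ vanishes, $\sum_a\phi_a(l_a)$ takes a single value on the tuples such that $e^{i\pi\sum_al_a/4}=\omega$. Compare two such tuples, with entries $(l+1,l')$ and $(l,l'+1)$ in two given positions and equal elsewhere. As $n\geq3$, the integers $l$ and $l'$ are arbitrary. We deduce that $\iota=\phi_a(l+1)-\phi_a(l)$ depends neither on $a$ nor on $l$. Since $z_{l+2}(\tau)=z_l(\tau)+\frac\pi2\one$, we have $2\iota=\pi/2$, hence $\iota=\pm\pi/4$ modulo $\pi$.

Suppose that $|S_a|=2$. For $\tau=0$, Proposition~\ref{prop:hexa}(a,b) gives $\phi_a(1)-\phi_a(0)=\epsilon_a(\frac\pi4\pm2\arctan2)$, which is not $\pm\pi/4$ modulo $\pi$. By continuity, this case is excluded for $|\tau|\le\tau_0$, with $\tau_0$ independent of $n$. So $|S_a|\le1$ for all $a$. Then~\eqref{eq:tilt} gives $\iota=\epsilon_a\pi/4$, so all the $\epsilon_a$ are equal. Hence $f=\Im(c'M)$ for some monomial $M$.

For general $k$, this shows that $f(\cdot,w)$ lies in the direct sum of the planes $\Im(\CC M)$ whenever $(\omega,w)\in F$, with each component vanishing on $D_\omega(\tau)$. Apply to $f(\cdot,w)$ any linear functional which annihilates that sum. The result is a form in $w$ which vanishes on a uniqueness set, hence everywhere. So $f(\cdot,w)$ lies in the sum for all $w$.
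\end{proof}

\subsection{Blocks with $5\nu+4$ variables.}
A form $e(x_0,x)$ is linear in $v(x_0)$, so we may substitute any complex number $\zeta$ for $v(x_0)\in\RR^2\simeq\CC$:
\[
e[\zeta;x]=\Re(\zeta)\,e(0,x)+\Im(\zeta)\,e(\tfrac\pi2,x)=|\zeta|\,e(\arg\zeta,x).
\]
Fix $\nu\geq3$. For $x=(x_1,\dots,x_4)$ and $x'\in(\TT^5)^\nu$, we define
\[
G(x,x')=E[M_0(x');x],\qquad q=5\nu+21.
\]

\begin{lemma}\label{lem:G}
The function $G$ is a block, and $Y_G$ is a uniqueness set. The real vector space
\[
U_G=\{g\in W_{5\nu+4}^\CC:\ \mbox{$g/G$ is real on $Y_G$}\}
\]
is spanned by the following functions, where $M$ ranges over the monomials on $(\TT^5)^\nu$ and $b$ is the order of $M$.
\[
\begin{array}{c|ccc}
g& E[M;x]& iE_j[M;x]\ \ (1\le j\le4)& iE_0[M;x]\\ \hline
\rho& b/q& 1+3b/q& 1+9(b-1)/q
\end{array}
\]
Each of them satisfies, with the indicated value of $\rho$,
\begin{equation}\label{eq:rate}
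\frac{\mathrm d}{\mathrm d\tau}\Big|_{\tau=0}\Im\frac gG(z(\tau))=\rho\,\frac gG(z)\qquad\mbox{for all $z\in Y_G$.}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Block property.} Near the origin, with $r$ as in~\eqref{eq:taylor},
\[
\log|G|=r(\arg M_0(x'),x)+\sum_{a=1}^\nu r(x'^a),
\]
and (B1) follows. A point $(z,z')$ is a peak of $G$ if and only if, for some $z_0$, we have $(z_0,z)\in Y_E$ and $z'\in D_{e^{iz_0}}(0)$. Given such a peak, take $Q$ as in Proposition~\ref{prop:hexa}(c) at $(z_0,z)$, and use it to change the variables $x$. In each factor of $x'$, use the first change of variables of (B2) if $(Qh)_0=h_0$, and the second one if $(Qh)_0=-h_0$. This turns $M_0$ into $e^{iz_0}M_0$ or $e^{iz_0}\overline{M_0}$ respectively, hence it turns $G$ into $G(z,z')G$. Applying $-\sigma$ to $x$ and to each factor of $x'$ turns $G$ into $\overline G$. This proves (B2).

By differentiating (B2), we see that the same change of variables turns a monomial $M$ into $\pm e^{iz_0}M'$ or $\pm e^{iz_0}\overline{M'}$, where $M'$ has the same order as $M$. It thus turns each ratio $g/G$ from the table into $\pm g'/G$, where $g'$ is in the same column and has the same $b$. So it will suffice to check~\eqref{eq:rate} at the origin.

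\emph{Uniqueness set.} Let $f$ be a form which vanishes on $Y_G$. By Lemma~\ref{lem:proj} for $P$, both $Y_E$ and its projection onto $(x_1,\dots,x_4)$ are uniqueness sets. Lemma~\ref{lem:product}, with $\tau=0$, yields $f=\sum_Mf_M[M;x]$, where $f_M\in W_5$ and each term vanishes on $Y_G$. By~\eqref{eq:phase}, $f_M$ vanishes on $Y_E$. Hence $f=0$.

\emph{The space $U_G$.} The functions in the table belong to $U_G$, by~\eqref{eq:tilt} and~\eqref{eq:phase} with $\tau=0$. Conversely, let $g\in U_G$ and $f=\Im(e^{-ix_\infty}g)$. The form $f$ vanishes at $(x_\infty,x,x')$ whenever $(x_\infty,x_0,x)\in C(P)$ and $x'\in D_{e^{ix_0}}(0)$. As above, Lemmas~\ref{lem:proj} and~\ref{lem:product} give $f=\sum_Mf_M[M;x_\infty,x]$, where $f_M\in W_6$ vanishes on $C(P)$. By rigidity, $f_M$ is a real combination of
\[
\partial_\infty P=3\Im(e^{-ix_\infty}E)\qquad\mbox{and}\qquad\partial_jP=3\Im(e^{-ix_\infty}iE_j),\quad0\le j\le4.
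\]
So $g$ is in the span of the table.

\emph{The values of $\rho$.} We follow the tilted origin of $G$ and differentiate at $\tau=0$. Let $w$ be the derivative of $\arg M_0$. By~\eqref{eq:tilt} and~\eqref{eq:taylor}, the coordinates $x_1,\dots,x_4$ have a common derivative $p$, and
\[
2p+\tfrac23\xi+1=0,\qquad\mbox{where $\xi=w+4p$.}
\]
In the variables $x'$, Equation~\eqref{eq:tilt} says that each $x'^a$ is the origin of $E$ tilted by an angle $\tau'$, where $\tan\tau'=(\partial_0r+\tan(\tau)\partial_0\theta)(\arg M_0,x)$. The derivative of $\tau'$ is
\[
\lambda=-\tfrac23w-\tfrac29\xi-\tfrac13=\tfrac23(p-w),
\]
and $w=\frac{5\nu}{16}\lambda$ by~\eqref{eq:slope}. Eliminating $p$ gives $16w+21\lambda+3=0$, that is, $\lambda=-3/q$.

By~\eqref{eq:phase}, the derivative of $\arg M$ is $w+b\lambda$. By~\eqref{eq:taylor}, the derivative of $\arg G$ is $-\xi/3$, and those of $\arg g$ in the three columns are
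\[
-\tfrac13(\xi+b\lambda),\qquad-2p-\xi-b\lambda,\qquad-2w-\xi-3b\lambda.
\]
The differences are $-b\lambda/3$, $1-b\lambda$ and $1+3\lambda(1-b)$, as announced.
\end{proof}

Since $Y_G$ is a uniqueness set, the left-hand side of~\eqref{eq:rate} defines a linear operator $\Delta_G$ on $U_G$. It is diagonalizable, with the eigenvalues $\rho$. Now assume that $q$ is \emph{prime}. As $0\le b\le\nu<q$, the number $\rho$ is an integer only for $b=0$ in the first two columns, and for $b=1$ in the third one. Using $E_0[\zeta;x]=E[i\zeta;x]$, we find that the only integer eigenvalues are $0$ and $1$, with
\begin{equation}\label{eq:integer}
\ker\Delta_G=\RR G,\qquad\ker(\Delta_G-1)=\{i\partial_uG:u\in\RR^{5\nu+4}\}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:large}.}
Let $G_1,\dots,G_4$ be the blocks which correspond to $\nu=4,8,10,16$. Their numbers $q$ are the distinct primes $41,61,71,101$. Fix $k\in\{0,\dots,4\}$, and let $\Gamma=G_1\cdots G_k$, each factor having its own variables ($\Gamma=1$ if $k=0$). Its set of peaks $Y_\Gamma=\prod_lY_{G_l}$ is a uniqueness set, and we tilt those peaks factor by factor. With $M_0$ defined on $(\TT^5)^n$, we set
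\[
\eta_n=\Re\big(e^{-i\pi/8}M_0\,\Gamma\big).
\]
The number of variables is $5n$ plus a constant congruent to $4k$ modulo $5$. So it suffices to prove that $\eta_n$ is rigid for all large $n$.

\emph{Step 1: the contact set.} With sums over the $n+k$ factors $B$, define
\[
\Theta_n(\tau)=\tau+\sum_B\theta_B(\tau),\qquad V_n(\tau)=\cos(\tau)\exp\sum_Br_B(\tau).
\]
By~\eqref{eq:mono}, on an interval around $0$ which does not depend on $n$, the function $\Theta_n$ is odd and increasing, while $V_n$ is even and strictly decreasing in $|\tau|$. For large $n$, let $\tau_n$ be the solution to $\Theta_n(\tau_n)=\pi/8$ in that interval. By~\eqref{eq:slope} and $r_B(\tau)=O(\tau^2)$,
\begin{equation}\label{eq:taun}
n\tau_n\to\frac{16}5\cdot\frac\pi8=\frac{2\pi}5,\qquad V_n(\tau_n)\to1.
\end{equation}
We claim that, for large $n$, $C(\eta_n)$ is the union over $z\in Y_\Gamma$ of the sets
\begin{equation}\label{eq:contact}
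\begin{aligned}
&D_\omega(\tau_n)\times\{z(\tau_n)\},&&\mbox{where $\omega\Gamma(z)=\pm1$},\\
&D_\omega(-\tau_n)\times\{z(-\tau_n)\},&&\mbox{where $\omega\Gamma(z)=\pm e^{i\pi/4}$}.
\end{aligned}
\end{equation}
On those sets, $e^{-i\pi/8}M_0\Gamma$ belongs to $e^{-i\tau_n}\RR$ and to $e^{i\tau_n}\RR$ respectively, and $|\eta_n|=V_n(\tau_n)$.

Now take a point of $C(\eta_n)$, and define $\tau\in(-\frac\pi2,\frac\pi2)$ by $e^{-i\pi/8}M_0\Gamma\in e^{-i\tau}\RR$ at that point. Both $\cos\tau$ and the modulus of each factor are at least $V_n(\tau_n)$. Hence $\tau$ is small and each factor is evaluated near one of its peaks, uniformly as $n\to\infty$. The equation $\nabla\eta_n=0$ is~\eqref{eq:tilt} for each factor, so the point lies in some $D_\omega(\tau)\times\{z(\tau)\}$. Comparing the arguments, we get
\[
\Theta_n(\tau)=\tfrac\pi8-\arg(\omega\Gamma(z))\pmod\pi.
\]
The right-hand side is an odd multiple of $\pi/8$, so $|\tau|\geq\tau_n$. Since $V_n(\tau)=|\eta_n|\geq V_n(\tau_n)$, we have $\tau=\pm\tau_n$, which proves the claim.

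At those points, the Hessian of $\log|\eta_n|$ is the sum of a negative semi-definite matrix of rank one and of the block diagonal matrix with blocks $\nabla^2r\pm\tan(\tau_n)\nabla^2\theta$. By (B1) and (B2), it is negative definite for large $n$.

\emph{Step 2: reduction to a fixed space.} Let $f$ be a form which vanishes on $C(\eta_n)$. For large $n$, the points $z(\tau_n)$, $z\in Y_\Gamma$, form a uniqueness set, and so do the points $z(-\tau_n)$. By Lemma~\ref{lem:product}, applied to both lines of~\eqref{eq:contact},
\[
f=\sum_M\Im\big(e^{-i\pi/8}Mg_M\big),
\]
and each term vanishes on $C(\eta_n)$. If $M$ has order $b$, this means, by~\eqref{eq:phase}, that $g=g_M$ satisfies
\begin{equation}\label{eq:system}
\Im\Big(e^{\pm i(b-1)\tau_n}\,\frac g\Gamma\big(z(\pm\tau_n)\big)\Big)=0\qquad\mbox{for all $z\in Y_\Gamma$ and both signs.}
\end{equation}
Define the real vector spaces $L_0=\{i\partial_u\Gamma\}_u$, $L_1=\RR\Gamma$, and $L_b=\{0\}$ for $b\geq2$. If $g_M\in L_b$, the corresponding term of $f$ is a derivative of $\eta_n$. In particular, the elements of $L_b$ solve~\eqref{eq:system}. It remains to show that, for large $n$ and $0\le b\le n$, there is no other solution.

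\emph{Step 3: passing to the limit.} Suppose the contrary. Along a subsequence, there are integers $b_n\in[0,n]$ and solutions $g_n$ to~\eqref{eq:system} with $b=b_n$, which have unit norm and are orthogonal to $L_{b_n}$ for some fixed real inner product. By~\eqref{eq:taun}, we may assume that $g_n\to g\neq0$ and $(b_n-1)\tau_n\to\vartheta\in[0,2\pi/5]$. Then both $e^{i\vartheta}g/\Gamma$ and $e^{-i\vartheta}g/\Gamma$ are real on $Y_\Gamma$. If $\vartheta>0$, then $0<2\vartheta<\pi$, so $g$ vanishes on $Y_\Gamma$, which is impossible. Hence $\vartheta=0$ and $g/\Gamma$ is real on $Y_\Gamma$.

Write $u_n^\pm=(g_n/\Gamma)(z(\pm\tau_n))$. Equation~\eqref{eq:system} implies
\[
\frac{\Im u_n^+-\Im u_n^-}{2\tau_n}=-\frac{\tan((b_n-1)\tau_n)}{\tau_n}\cdot\frac{\Re u_n^++\Re u_n^-}2 .
\]
The left-hand side converges, and the last factor tends to $(g/\Gamma)(z)$, which is nonzero for some $z$. So $b_n$ is bounded, and we may assume that $b_n=b$ is constant. In the limit,
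\begin{equation}\label{eq:limit}
\frac{\mathrm d}{\mathrm d\tau}\Big|_{\tau=0}\Im\frac g\Gamma(z(\tau))=(1-b)\,\frac g\Gamma(z)\qquad\mbox{for all $z\in Y_\Gamma$.}
\end{equation}

Let $\mathcal A_l$ be the complex space of the restrictions to $Y_{G_l}$ of the ratios $h/G_l$, where $h$ is a complex form. The intersection $\mathcal A_l\cap\overline{\mathcal A_l}$ is the complexification of $U_{G_l}/G_l$. Being real on $Y_\Gamma$, the function $g/\Gamma$ belongs to
\[
\Big(\bigotimes_l\mathcal A_l\Big)\cap\Big(\bigotimes_l\overline{\mathcal A_l}\Big)=\bigotimes_l\big(\mathcal A_l\cap\overline{\mathcal A_l}\big).
\]
Therefore $g$ lies in the real tensor product of the spaces $U_{G_l}$. By the Leibniz rule, \eqref{eq:limit} says that $g$ is an eigenvector of $\sum_l\Delta_{G_l}$ with eigenvalue $1-b$.

The eigenvalues of that operator are the sums $\sum_l\rho_l$, where $\rho_l\in\frac1{q_l}\ZZ$ is an eigenvalue of $\Delta_{G_l}$. As the $q_l$ are distinct primes, such a sum is an integer only if each $\rho_l$ is an integer. By~\eqref{eq:integer}, either $b=1$ and $g\in\RR\Gamma$, or $b=0$ and $g=i\partial_u\Gamma$ for some $u$. In both cases $g\in L_b$. But $g$ is nonzero and orthogonal to $L_b$, a contradiction. \qed

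\section{How far does it extend?}

\subsection{The solution set.}
On the open set constructed in Proposition~\ref{prop:reduction}, every extreme point of the solution set has exactly $m-d$ Dirac masses, since its atoms are linearly independent and $\rk C=m-d$. Unlike the comb in~\cite{duval}, the solution is not unique there. Indeed, $C(\eta)$ contains at least $2^d-d$ points which are distinct modulo $\pi\ZZ^d$. For $d\geq6$, we get $|C|\geq(2f_c)^d(2^d-d)>m$, and a small mass can be moved to any point of $C$ outside the chosen basis.

\subsection{Other fidelity terms.}
Replace the constraint in~\eqref{eq:bp} with a penalty on $\int\varphi\,\mathrm d\mu$. If $\mu$ is a minimizer, so is any solution to~\eqref{eq:bp} with $y=\int\varphi\,\mathrm d\mu$, so the bound $m-d$ persists. Under the assumptions of Theorem~\ref{thm:main}(ii), it is also attained for the penalty $\frac1{2\lambda}|\int\varphi\,\mathrm d\mu-y'|^2$, for every $\lambda>0$. Indeed, if $p\cdot\varphi$ is a certificate for $y$, the penalized problem with $y'=y+\lambda p$ has the same solutions as~\eqref{eq:bp}.

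\subsection{The remaining dimensions.}
Theorem~\ref{thm:main}(ii) says nothing about $2\le d\le5$ or $7\le d<d_0$. By Proposition~\ref{prop:reduction}, a single rigid form in any one of those dimensions would extend the formula to that dimension, for all $f_c$.

\section{Conclusion}
Translation invariance saves $d$ atoms in the representer theorem. For the ideal low-pass filter, in dimension six and in all large dimensions, that is the only possible saving, whatever the cutoff frequency. The count which describes the Dirac comb on the circle, one amplitude per mass and one global shift, gives the exact worst case in those dimensions too.

\appendix
\section{Proof of Proposition~\ref{prop:hexa}}\label{sec:app}

\emph{The group $\Gg$.} Direct multiplication gives
\[
R_{j-1}R_{j+1}=-Z_{\beta_j}J_{\gamma_j},\qquad R_{j-2}R_{j+2}=-J_{\beta_j}X_{\gamma_j},\qquad R_0R_1R_2R_3R_4=I.
\]
So the $R_j$ generate a group of order $16$, made of $I$, the $R_j$ and their ten pairwise products. Adjoining $-X^{\otimes6}$ and $-Z^{\otimes6}$ gives $|\Gg|=64$. Every element other than $I$ has trace zero. Hence each character of $\Gg$ occurs exactly once in $(\RR^2)^{\otimes6}$, and $\Psi\Psi^{\top}=2\sum_{R\in\Gg}R$.

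The elements of $\Gg$ without any factor $J$ are $I$, $-X^{\otimes6}$, $-Z^{\otimes6}$ and, for each $j$,
\[
R_j=X_{\beta_j}Z_{\gamma_j},\qquad-Z^{\otimes6}R_{j-1}R_{j+1}=X_{\gamma_j}Z_{\alpha_j},\qquad-X^{\otimes6}R_{j-2}R_{j+2}=X_{\alpha_j}Z_{\beta_j}.
\]
For $x\in\TT^6$, let
\[
c_k=\langle v(x_k),Xv(x_k)\rangle=\cos(2x_k+\tfrac\pi4),\qquad s_k=\langle v(x_k),Zv(x_k)\rangle=\sin(2x_k+\tfrac\pi4),
\]
and write $c_A=\prod_{k\in A}c_k$, $s_A=\prod_{k\in A}s_k$. Since $\langle v(t),Jv(t)\rangle=0$, we obtain
\begin{equation}\label{eq:square}
P^2=2(1+\Sigma-\Pi),
\end{equation}
where
\[
\Sigma=\sum_jT_j,\qquad T_j=c_{\alpha_j}s_{\beta_j}+c_{\beta_j}s_{\gamma_j}+c_{\gamma_j}s_{\alpha_j},\qquad\Pi=\prod_kc_k+\prod_ks_k.
\]
Each set of four indices carries exactly one of the $15$ terms of $\Sigma$.

\emph{The norm of $P$.} Differentiating a form in $x_k$ amounts to adding $\pi/2$ to $x_k$, which changes the signs of $c_k$ and $s_k$. Summing~\eqref{eq:square} over those six translations gives
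\begin{equation}\label{eq:grad}
|\nabla P|^2=12-4\Sigma+12\Pi.
\end{equation}
Combining~\eqref{eq:square} and~\eqref{eq:grad}, we get the key identity
\begin{equation}\label{eq:key}
9-P^2=\frac38|\nabla P|^2+\frac12\sum_j(1-T_j-\Pi).
\end{equation}
For each pair $A$, the Cauchy--Schwarz inequality gives $|c_A|+|s_A|\le1$. Fix $j$, and let $(t_1,t_2,t_3)=(|c_{\alpha_j}|,|c_{\beta_j}|,|c_{\gamma_j}|)$. The sum of the absolute values of the five terms of $T_j+\Pi$ is at most
\begin{equation}\label{eq:five}
t_1(1-t_2)+t_2(1-t_3)+t_3(1-t_1)+t_1t_2t_3+(1-t_1)(1-t_2)(1-t_3)=1.
\end{equation}
Hence $|P|\le3$. On the diagonal, \eqref{eq:square} reads $P(t\one)^2=36c_k^2s_k^2=9\cos^2(4t)$. So $P(t\one)=3\cos4t$ and $\|P\|_\infty=3$.

\emph{The contact set.} Let $z\in C(P)$. By~\eqref{eq:key}, $T_j+\Pi=1$ for all $j$, so all the terms of $\Sigma$ and $\Pi$ are nonnegative, and $\Sigma=5-5\Pi$. By~\eqref{eq:grad}, $\Sigma=3+3\Pi$. Thus $\Pi=1/4$, and one of its two terms is nonzero, say $\prod_ks_k$ (the other case is symmetric). Equality in the bound~\eqref{eq:five} then forces $|c_A|+|s_A|=1$ for all $15$ pairs $A$. So the unit vectors $(|c_k|,|s_k|)$ are all equal. From $\frac14=\Pi=1-3c_k^2s_k^2$, we get $c_k^2=s_k^2=\frac12$. Hence $z\in\frac\pi4\ZZ^6$, and each term of $\Sigma$ and $\Pi$ has the same value at $z$ as at $0$.

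There is a tensor product $L$ of matrices among $I,X,Z,J$, and a diagonal sign matrix $Q$, such that $v(z+Qh)=\pm Lv(h)$ for all $h$. For each generator $R$ of $\Gg$, we have $L^\top RL=\pm R$. The sign is $+$, because $\langle v(z),Rv(z)\rangle=\langle v(0),Rv(0)\rangle\neq0$. So $L$ commutes with $\Gg$, whence $L^\top\Psi=\pm\Psi$ and
\begin{equation}\label{eq:homog}
P(z+Qh)=\pm P(h)\qquad\mbox{for all $h$.}
\end{equation}

\emph{Proof of (a).} For a set $S$ of indices, let $P_S=(\prod_{k\in S}\partial_k)P$. By~\eqref{eq:square},
\[
P_S(0)^2=2+\frac12\sum_{|A|=4}(-1)^{|A\cap S|}-\frac12(-1)^{|S|}.
\]
For $|S|=1,2,3$, the sum over $A$ equals $-5,-1,3$, so $|P_S(0)|=0,1,2$. Differentiating $P(t\one)=3\cos4t$ twice, and using $\partial_k^2P=-P$, we find $-48=-18+2\sum_{|S|=2}P_S(0)$. Hence $P_S(0)=-1$ for all $15$ pairs. Since $3E=(P+i\partial_\infty P)|_{x_\infty=0}$, this proves (a). It also shows that $\nabla^2P(0)=-2I-\one\one^\top$. By~\eqref{eq:homog}, the Hessian is invertible on all of $C(P)$.

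\emph{Proof of (b) and (c).} As $J^{\otimes6}$ and $-Z^{\otimes6}$ belong to $\Gg$, we have $P(x+\frac\pi2\one)=P(x)$ and $P(\frac\pi4\one-x)=-P(x)$. Together with $E(x+\pi\one)=-E(x)$, this gives the first two identities of (b). Extend $\sigma$ by fixing $x_\infty$. The map $x\mapsto-\sigma x$ exchanges $X$ with $Z$, and the pairs $\beta_j$ with the pairs $\gamma_{j'}$. It therefore permutes the generators of $\Gg$, so $P(-\sigma x)=\pm P(x)$. The sign is $+$ since $P(0)\neq0$, and the third identity follows.

If $|E(z)|=1$, apply~\eqref{eq:homog} at the point $(\arg E(z),z)$, where $P=3$. Composing $Q$ with $-\sigma$ if needed, we may assume that $(Qh)_\infty=h_\infty$. Since $\sigma$ fixes the index $0$, we obtain (c).

\emph{Proof of (d).} The $R_j$ do not act on $x_\infty$, so $E\circ R_j=E$. Differentiating gives the signs $(-1)^{|S\setminus\{j\}|}$. The set of indices $j$ for which that sign is negative is empty if $S=\emptyset$, is the complement of $S$ if $|S|=1$, and is $S$ if $|S|=2$. So the $16$ characters are distinct. The forms $\Re E_S$ and $\Im E_S$ are independent, because $E_S(\frac\pi2\one)=iE_S(0)\neq0$. Since $\dim W_5=32$, this proves (d).

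\emph{Rigidity.} The space of the forms which vanish on $C(P)$ is invariant under $\Gg$, so it is spanned by eigenvectors of $\Gg$. Consider the $64$ forms
\[
\Re\big(e^{-i\ell(x_\infty)}E_S(x)\big),\qquad|S|\le2,\quad\ell(t)\in\big\{t,\ t+\tfrac\pi2,\ \tfrac\pi4-t,\ -\tfrac\pi4-t\big\}.
\]
Up to scalars, they are the images of $P$ under $J_S$ and one of $I,J,Z,X$ on the factor $\infty$. So they are eigenvectors. Their characters are distinct: the $R_j$ determine $S$, and then $-X^{\otimes6}$ and $-Z^{\otimes6}$ determine $\ell$. Hence they are all the eigenvectors, up to scalars.

We evaluate them at $0\in C(P)$, using (a). If $|S|=2$, the value is never zero, because $\arg(-1\pm2i)\notin\frac\pi4\ZZ$. If $S=\{j\}$, it is zero only for $\ell(t)=t$, which gives $\frac13\partial_jP$. If $S=\emptyset$, it is zero only for $\ell(t)=t+\frac\pi2$, which gives $\frac13\partial_\infty P$. So only the derivatives of $P$ vanish on $C(P)$. \qed

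\end{document}
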